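# Regularity as Acceleration: Subquadratic Optimal Transport in Any Dimension for Smooth and Strongly Convex Brenier Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact optimal transport (OT) between two clouds of $n$ points in high dimension takes about $n^2$ operations, and under the Orthogonal Vectors conjecture this exponent cannot be lowered. We show that the barrier disappears when the transport map is regular. Suppose that one discrete measure is the image of the other under the gradient of an unknown $\ell$-strongly convex and $L$-smooth potential, with $L/\ell$ at most a constant $\kappa$. We give a randomized algorithm that finds the exact optimal plan for the quadratic cost in time $d\,n^{2-\delta}$, up to factors polylogarithmic in the size and precision of the input. The saving $\delta\geq c\,\kappa^{-1/6}/\log(2\kappa)$ does not depend on the dimension $d$. For arbitrary discrete measures, the error is controlled by the distance from the target to the nearest regular image of the source. In subquadratic time we also compute a potential, with slightly relaxed constants $\ell$ and $L$, that attains this distance up to a constant factor. Conversely, exact regular OT is at least as hard as finding a planted correlated pair with gap of order $\kappa^{-1/2}$, the same problem to which our algorithm reduces it. Under the Orthogonal Vectors conjecture, the saving must therefore vanish as $\kappa\to\infty$.

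## 1 INTRODUCTION

Two clouds of $n$ points in $\mathbb R^d$ are described by $O(nd)$ numbers, but the optimal transport (OT) problem between them has $n^2$ variables. Sinkhorn's algorithm (Cuturi, 2013) and almost-linear minimum-cost flow (Chen et al., 2022) both read the whole cost matrix. In low dimension, geometry helps to avoid this (Schmitzer, 2016; Altschuler et al., 2018). In high dimension, Rohatgi (2019) showed that an exact algorithm running in time $n^{2-\delta}$, for any $\delta>0$, would refute the Orthogonal Vectors conjecture. Faster exact algorithms must therefore rely on some structure in the data.

**Regular Brenier Potentials.** Inspired by the contraction theorem of Caffarelli (2000), Paty, d'Aspremont and Cuturi (2020) proposed that this structure should be the regularity of the map. They fit the target $\nu$ by a push-forward $\nabla f_\sharp\mu$, with $f$ smooth and strongly convex, and call the best fit a *smooth strongly convex nearest Brenier* (SSNB) potential. The statistical role of this model has since been studied closely (Hütter and Rigollet, 2021; Manole et al., 2024). Computationally, it has added work: the SSNB algorithm alternates a full OT solve with a quadratically constrained program having about $n^2$ constraints. Vacher et al. (2021) do obtain computational gains from smoothness, in an estimation setting that requires a number of derivatives growing with $d$. We ask whether smoothness and strong convexity alone make discrete OT easier.

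**Subquadratic Approximations.** The dimension-free subquadratic algorithms that we know of are approximate. Beretta and Rubinstein (2024) estimate the cost to within a constant fraction of the diameter. Andoni and Zhang (2023) obtain a factor $1+\varepsilon$ in time $n^{2-\Omega(\varepsilon^2)}$. For the distance $W_1$, Beretta et al. (2025) improve this to $n^{2-\tilde\Omega(\varepsilon^{1/3})}$ by a reduction to closest pair search. Such guarantees do not identify the plan. Even for a well-conditioned linear map, $W_2^2$ can be comparable to the variance of the data, and a relative error $\varepsilon$ then hides everything that happens at small scales.

**Contributions.** We work with the quadratic cost and rational inputs. The ratio $L/\ell$ of the smoothness and strong convexity constants is at most a fixed $\kappa$, and the algorithms are randomized.

1. If $\nu=\nabla f_\sharp\mu$ for an unknown potential of this kind, we find the *exact* optimal plan in time $\tilde O(d\,n^{2-\delta})$, with $\delta\geq c\,\kappa^{-1/6}/\log(2\kappa)$. No assumption is made on the configuration of the source points. To our knowledge, no subquadratic bound was known for this problem.
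2. For arbitrary $\mu,\nu$ and fixed $\varepsilon$, the algorithm runs in subquadratic time and has excess cost at most $\varepsilon D^2/\ell$, where $D$ is the optimal value of the SSNB problem (Theorem 1). The error thus scales with the misfit of the regular model, which can be far smaller than $W_2(\mu,\nu)$.
3. In subquadratic time we compute a potential with constants $\ell/(1+\varepsilon)$ and $(1+\varepsilon)L$ whose SSNB objective is at most $8\sqrt\kappa D/\varepsilon$ (Theorem 2). It is defined on all of $\mathbb R^d$, and yields an estimator of the Monge map (Proposition 2).
4. We reduce exact regular OT to and from a planted pair problem with gap of order $\kappa^{-1/2}$. Under the Orthogonal Vectors conjecture, no single exponent below $2$ works for all $\kappa$ (Theorem 3).

## 2 REGULARITY IN DISCRETE OPTIMAL TRANSPORT

**Plans and Costs.** Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with at most $n$ atoms each. For a plan $\pi\in\Pi(\mu,\nu)$, that is, a coupling of $\mu$ and $\nu$, set
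$$Q(\pi)=\int\|x-y\|^2\,d\pi,\qquad C(\pi)=-\int\langle x,y\rangle\,d\pi .$$
Then $W_2^2(\mu,\nu)=\min Q$, and $Q-2C$ is constant on $\Pi(\mu,\nu)$.

**Regular Potentials.** For $0<\ell<L$, let $\mathcal F_{\ell,L}$ be the set of $\ell$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. We write
$$W_f=W_2(\nabla f_\sharp\mu,\nu),\qquad D=\inf_{f\in\mathcal F_{\ell,L}}W_f .$$
This is the SSNB problem of Paty et al. (2020) with global regularity constraints.

**Fenchel–Young Gaps.** For $f\in\mathcal F_{\ell,L}$ with convex conjugate $f^*$, let
$$g_f(x,y)=f(x)+f^*(y)-\langle x,y\rangle,\qquad G_f(\pi)=\int g_f\,d\pi,\qquad G_f^\star=\min_{\Pi(\mu,\nu)}G_f .$$
Since $G_f-C$ is constant on $\Pi(\mu,\nu)$, all these costs have the same optimal plans. The gap $g_f$ is a Bregman divergence of both $f$ and $f^*$, and $f^*\in\mathcal F_{1/L,1/\ell}$. Hence
$$\max\Big\{\tfrac1{2L}\|y-\nabla f(x)\|^2,\ \tfrac\ell2\|x-\nabla f^*(y)\|^2\Big\}\leq g_f(x,y)\leq\tfrac1{2\ell}\|y-\nabla f(x)\|^2. \tag{1}$$
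In particular $G_f^\star\leq W_f^2/(2\ell)$. These inequalities underlie the stability bounds of Hütter and Rigollet (2021) and Manole et al. (2024).

**Interpolation.** The interpolation conditions of Taylor et al. (2017), on which the SSNB algorithm rests, involve the nonnegative quadratic form
$$\Phi_{\ell,L}(\xi,\zeta)=\max_{h\in\mathbb R^d}\Big\{\tfrac\ell2\|h+\xi\|^2-\tfrac L2\|h\|^2-\langle\zeta,h\rangle\Big\}=\tfrac\ell2\|\xi\|^2+\frac{\|\zeta-\ell\xi\|^2}{2(L-\ell)} . \tag{2}$$

**Model of Computation.** The coordinates, the weights, and the numbers $\ell,L$ are given as multiples of $1/M$. Their absolute values and the integer $M$ are at most some $U\geq2$. Put $\Lambda=\log(ndU)$. The notation $\tilde O$ hides powers of $\Lambda$ and constants depending on parameters declared fixed. The dimension is never one of those parameters. *With high probability* means with probability at least $1-(ndU)^{-k}$, for any prescribed constant $k$. The letter $c$ without indices denotes positive absolute constants.

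Our running times are expressed through a worst-case form of the correlation search problem studied by Valiant (2015).

**Definition 1.** An instance of $\mathrm{Pair}(\gamma)$ consists of two lists $\mathcal A,\mathcal B$ of at most $n$ rational vectors in the unit ball of $\mathbb R^d$. It is promised that one pair $(a,b)\in\mathcal A\times\mathcal B$ has $\langle a,b\rangle\geq\gamma$ and that all other pairs have $\langle a,b\rangle\leq0$. A number $\delta\in(0,1]$ is *admissible for $\gamma$* if some algorithm finds that pair with probability at least $2/3$ in time $\tilde O(d\,n^{2-\delta})$.

A number admissible for $\gamma$ is admissible for every larger gap. Alman et al. (2016) find a $(1+\varepsilon)$-approximate bichromatic Euclidean closest pair in time $\tilde O(dn+n^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))})$. To apply this, pad all vectors to unit norm, using one new coordinate for each list, and round. Before rounding, the planted pair is at squared distance at most $2-2\gamma$, and all other pairs are at squared distance at least $2$. Consequently,
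$$c\,\gamma^{1/3}/\log(1/\gamma)\ \text{ is admissible for every }\gamma\in(0,1/2]. \tag{3}$$

## 3 REGULARITY AS ACCELERATION

**Computing the Plan.** If $f$ were known, we could approximate the cost $g_f$ multiplicatively, which gives an exact solution when $G_f^\star=0$. Our main result achieves this for all regular potentials at once.

**Theorem 1.** *Fix $\kappa>1$, a rational $\varepsilon\in(0,1]$, and $\delta$ admissible for $2^{-15}\varepsilon/\sqrt\kappa$. Given $\mu,\nu$ and $\ell<L\leq\kappa\ell$, one can compute in time $\tilde O(d\,n^{2-\delta/6})$ a plan $\hat\pi$ with at most $2n$ atoms such that, with high probability,*
$$G_f(\hat\pi)\leq(1+\varepsilon)\,G_f^\star\qquad\text{for every }f\in\mathcal F_{\ell,L}. \tag{4}$$
*In that case, for every $f\in\mathcal F_{\ell,L}$,*
$$Q(\hat\pi)\leq W_2^2(\mu,\nu)+\frac\varepsilon\ell D^2,\qquad \int\|y-\nabla f(x)\|^2\,d\hat\pi\leq(1+\varepsilon)\,\kappa\,W_f^2 . \tag{5}$$
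*In particular, if $\nu=\nabla f_\sharp\mu$ for some $f\in\mathcal F_{\ell,L}$, then $\hat\pi$ is the exact optimal plan.*

All proofs are in the appendix.

**Remark 1.** By (3), the exponent can be taken to be $2-c\,\varepsilon^{1/3}\kappa^{-1/6}/\log(2\kappa/\varepsilon)$, and $\varepsilon=1$ suffices for exactness. With $\ell=1$, $L=2$ and $f=\frac12\|\cdot\|^2$, inequality (4) is a $(1+\varepsilon)$-approximation of $W_2^2$ for arbitrary inputs. This special case has an exponent of the same form as that of Beretta et al. (2025) for $W_1$.

**Local Steps.** We improve a plan repeatedly. Write the current plan as $\pi=\sum_{i=1}^Nw_i\delta_{z_i}$, with distinct atoms $z_i=(x_i,y_i)\in\mathbb R^{2d}$. Let $\mathcal U(w)$ be the set of nonnegative matrices whose row sums and column sums both equal $w$. Each $P\in\mathcal U(w)$ defines a new plan
$$\pi_P=\sum_{i,j}P_{ij}\,\delta_{(x_i,y_j)}\in\Pi(\mu,\nu).$$
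We optimize over $P$, tolerating on each pair an error proportional to $m_{ij}=\|z_i-z_j\|^2$. This step uses no regularity.

**Proposition 1.** *Fix $\eta\in(0,1]$ and $\delta$ admissible for $\eta/256$. Let $z_1,\dots,z_N\in\mathbb Z^{2d}$ be distinct, with $N\leq2n$, and let the weights $w_i$ be multiples of $1/M$. Let $c_{ij}=s_i+t_j-\langle z_i,Sz_j\rangle$, where $S$ is a $2\times2$ matrix of operator norm at most $1$ acting on the two blocks of $z_j$. Assume that all data have $O(\Lambda)$ bits and a common denominator. With high probability, one can compute in time $\tilde O(d\,N^{2-\delta/6})$ a matrix $\hat P\in\mathcal U(w)$ and vectors $\alpha,\beta$ such that*
$$\alpha_i+\beta_j\leq c_{ij}+\eta\,m_{ij}\ \ \text{for all }i,j,\qquad \sum_{i,j}\hat P_{ij}c_{ij}\leq\sum_iw_i(\alpha_i+\beta_i). \tag{6}$$
*The matrix $\hat P$ has $\tilde O(N^{3/2})$ nonzero entries, all multiples of $1/M$.*

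Regularity makes the tolerated error shrink along the iterations. After a rescaling, $\sum P_{ij}m_{ij}$ is at most $16\sqrt\kappa\,(G_f(\pi)+G_f(\pi_P))$. A *constant* accuracy $\eta$, of order $\varepsilon/\sqrt\kappa$, therefore halves the excess cost at each step, down to the level $\varepsilon G_f^\star$.

> **Algorithm 1** (local step)
>
> 1. Sample about $\sqrt N$ centres among the $z_i$, and assign each atom to its nearest centre.
> 2. Build a flow network with one hub for each pair of centres. The route from $i$ to $j$ through a hub overestimates $c_{ij}$.
> 3. Add direct arcs of cost $c_{ij}$ for about $N^{3/2}$ random pairs, and for the pairs of atoms much closer to each other than to their centres.
> 4. Repeat $O(1/\eta)$ times: solve the flow problem, find the pairs whose dual constraint is strongly violated, and give them direct arcs.
> 5. Return the last flow and the *average* of the dual solutions.

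The random arcs ensure that few constraints are violated, so that an algorithm for $\mathrm{Pair}$ can list the strong violations. The hubs bound the size of every violation. Each pair is strongly violated at most once, so the average is nearly feasible.

Several ingredients are borrowed. Sampling constraints and adding the violated ones is the method of Clarkson (1995). The use of random centres follows Thorup and Zwick (2005), and auxiliary nodes appear in Andoni and Zhang (2023). The closest work is that of Beretta et al. (2025), who also average dual solutions, tile the pairs by sorted dual values, and call a closest pair algorithm. Their error is relative to a metric cost. Ours is relative to distances between atoms of the current plan, and this is what allows the step to be iterated to an exact solution.

**Computing the Potential.** One more local step, with a modified cost, replaces the quadratically constrained program of the SSNB algorithm.

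**Theorem 2.** *Fix $\kappa>1$, a rational $\varepsilon\in(0,1]$, and $\delta$ admissible for $2^{-16}\varepsilon^2/\sqrt\kappa$. Given $\mu,\nu$ and $\ell<L\leq\kappa\ell$, one can compute in time $\tilde O(d\,n^{2-\delta/6})$ a description of a potential $\hat f\in\mathcal F_{\ell/(1+\varepsilon),\,(1+\varepsilon)L}$ such that, with high probability,*
$$W_2(\nabla\hat f_\sharp\mu,\nu)\leq\frac{8\sqrt\kappa}{\varepsilon}\,D,\qquad \|\nabla\hat f-\nabla f\|_{L^2(\mu)}\leq\frac{10\sqrt\kappa}{\varepsilon}\,W_f\quad\text{for every }f\in\mathcal F_{\ell,L}.$$
*The description consists of $O(nd)$ numbers. Each evaluation of $\hat f$ and $\nabla\hat f$ at a point is a separate convex quadratic program over a simplex with at most $2n$ vertices.*

## 4 LOWER BOUNDS AND THE LINK WITH CORRELATION SEARCH

Let $\delta_{\rm Pair}(\gamma)$ be the supremum of the numbers admissible for $\gamma$. Define $\delta_{\rm OT}(\kappa)$ in the same way for the problem of finding the exact optimal plan, given $\ell<L\leq\kappa\ell$ and the promise that $\nu=\nabla f_\sharp\mu$ for some $f\in\mathcal F_{\ell,L}$.

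We use the Orthogonal Vectors conjecture in its randomized form. It states that for every $\delta>0$ there is a constant $k$ such that no bounded-error algorithm decides, in time $O(n^{2-\delta})$, whether two lists of $n$ vectors in $\{0,1\}^{k\log n}$ contain an orthogonal pair. It follows from the randomized Strong Exponential Time Hypothesis.

**Theorem 3.** *(a) For every $\kappa\geq2500$,*
$$\tfrac16\,\delta_{\rm Pair}\big(2^{-15}/\sqrt\kappa\big)\ \leq\ \delta_{\rm OT}(\kappa)\ \leq\ \delta_{\rm Pair}\big(50/\sqrt\kappa\big).$$
*(b) Under the Orthogonal Vectors conjecture, $\delta_{\rm OT}(\kappa)\to0$ as $\kappa\to\infty$. This holds even for uniform weights and $d=O(\log n)$, with a constant depending on $\kappa$.*

Part (a) is unconditional. Up to absolute constants in the gap and in the saving, it identifies the complexity of exact regular OT with that of correlation search. The hard instances of part (b) can be rescaled to have $L=1$, or to have $\ell=1$. Under the conjecture, neither smoothness alone nor strong convexity alone permits an exponent below $2$.

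## 5 CONSEQUENCES FOR ESTIMATION

When the discrete measures approximate a regular pair, the computational error is controlled by the error already present in the data.

**Proposition 2.** *Let $\mu_0$ have a finite second moment, and let $\nu_0=\nabla f_\sharp\mu_0$ with $f\in\mathcal F_{\ell,L}$ and $L\leq\kappa\ell$. For discrete measures $\mu,\nu$ as in Section 2, put $\mathcal E=L\,W_2(\mu,\mu_0)+W_2(\nu,\nu_0)$. With high probability, the outputs of Theorems 1 and 2 for $\varepsilon=1$ satisfy*
$$0\leq Q(\hat\pi)-W_2^2(\mu,\nu)\leq\mathcal E^2/\ell,\qquad\|\nabla\hat f-\nabla f\|_{L^2(\mu_0)}\leq13\sqrt\kappa\,\mathcal E .$$

For example, let $\mu_0$ have compact support in a fixed dimension $d\geq5$, and let $\mu,\nu$ be empirical measures of $n$ samples, rounded to precision $1/n$. Then $\mathbb E\,\mathcal E^2=O(n^{-2/d})$ (Fournier and Guillin, 2015). The value $Q(\hat\pi)$ thus keeps, in probability, the $n^{-2/d}$ rate of the exact plug-in estimator (Chizat et al., 2020). The squared error of $\nabla\hat f$ is also $O(n^{-2/d})$ in probability, which is the rate in the minimax lower bound of Hütter and Rigollet (2021) for Lipschitz maps. These rates are known. The proposition shows that they are preserved by a subquadratic fitting procedure whose cost is nearly linear in $d$.

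## 6 CONCLUSION

A bounded condition number of the Brenier potential suffices to solve quadratic OT exactly in subquadratic time, in any dimension. When the regular model fits only approximately, the error is controlled by its misfit. The results are asymptotic: the saving in the exponent is small, the subroutines are not practical, and we report no experiments. We have not treated the piecewise regular model of Paty et al. (2020), and Theorem 2 solves the SSNB problem only approximately, with relaxed constants.

## A PROOFS

**Two Standard Tools.**

**(F1)** Consider a feasible uncapacitated flow problem on an acyclic network with $m$ arcs, whose costs and supplies are integers of $O(\Lambda)$ bits. An optimal integral flow can be found in time $m^{1+o(1)}\Lambda^{O(1)}$ (Chen et al., 2022; van den Brand et al., 2023, Theorem 1.1). Shortest-path distances in its residual network are optimal dual potentials. They are integers of $O(\Lambda+\log m)$ bits, and can be found within the same time with high probability (Bernstein et al., 2022). We apply this after clearing denominators.

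**(F2)** A plan with $s$ atoms, whose masses are multiples of $1/M$, can be replaced in time $\tilde O(ds)$ by a plan of the same kind with at most $2n$ atoms and no greater cost. Insert its edges one at a time into a forest on the two supports. When a cycle closes, shift mass around it, in a direction that does not increase the cost, until an edge empties. Dynamic trees (Sleator and Tarjan, 1983) do this in logarithmic amortized time per edge.

Below, each random event holds with high probability, and there are $(ndU)^{O(1)}$ of them. We take a union bound, and halt any computation that exceeds its time budget.

### Proof of Proposition 1

The terms $s_i,t_j$ can be absorbed into $\alpha_i,\beta_j$, so assume $c_{ij}=-\langle z_i,Sz_j\rangle$. Put $\theta=\eta/8$.

**Centres.** Draw $\lceil\sqrt N\rceil$ independent uniform indices, called centres. Let $p(i)$ be a centre nearest to $z_i$, and set
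$$r_i=\|z_i-z_{p(i)}\|,\qquad R_{ij}=r_i^2+r_j^2 .$$
This takes time $\tilde O(dN^{3/2})$. The $k$ points nearest to $z_i$ contain no centre with probability at most $e^{-k/\sqrt N}$. So with high probability,
$$\#\{j:\|z_i-z_j\|<r_i\}=O(\sqrt N\Lambda)\quad\text{for every }i. \tag{7}$$

A *score* is an array $h_{ij}=\alpha_i+\beta_j+\langle z_i,S'z_j\rangle$, where $S'$ is a $2\times2$ matrix of norm at most $1$, and the data have $O(\Lambda)$ bits and a common denominator. A pair $(i,j)$ is *positive* if $h_{ij}>0$. It is *large* if it is positive and $h_{ij}\geq\theta R_{ij}$.

**Lemma 1.** *Suppose that a score has $V=O(N^{3/2}\Lambda)$ positive pairs. With high probability, one can list in time $\tilde O(dN^{2-\delta/6})$ a set of positive pairs that contains every large pair.*

*Proof.* We call $i$ a row and $j$ a column. Evaluating one entry takes time $\tilde O(d)$, and we check each pair before listing it. First scan the rows and columns of the centres, which have $O(N^{3/2})$ entries. All remaining indices have $r_i\geq1$.

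*Step 1: reduction to the unit ball.* Group the remaining indices by their centre and by the interval $(2^{k-1},2^k]$ containing $r_i$. There are $O(\sqrt N\Lambda)$ groups. Take a row group with centre $p$ and a column group with centre $q$. Let $\rho$ be the larger of the right endpoints of their two intervals. On their product we have $R_{ij}\geq\rho^2/4$, and we can write
$$h_{ij}/\rho^2=\alpha_i'+\beta_j'+\langle\xi_i,\zeta_j\rangle,\qquad \xi_i=\frac{z_i-z_p}{\rho},\quad\zeta_j=\frac{S'(z_j-z_q)}{\rho},$$
where $\|\xi_i\|,\|\zeta_j\|\leq1$. Sort the rows into buckets by $k=\lfloor\alpha_i'\rfloor$, and the columns by $l=\lfloor\beta_j'\rfloor$.

Pairs with $k+l\leq-3$ are not positive. Pairs with $k+l\geq2$ are all positive, and we enumerate them from the sorted lists, charging the work to $V$. Call a product of two buckets with $-2\leq k+l\leq1$ a *box*. In a box, the vectors
$$a_i=\tfrac12\big(\xi_i,\ \alpha_i'-k,\ 1\big),\qquad b_j=\tfrac14\big(\zeta_j,\ 1,\ \beta_j'+k\big)$$
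lie in the unit ball and satisfy $\langle a_i,b_j\rangle=h_{ij}/(8\rho^2)$. For a large pair, this is at least $\theta/32=\eta/256$.

The boxes $I\times J$ are disjoint, and each index lies in $O(\sqrt N\Lambda)$ of them. Therefore
$$\sum|I||J|\leq N^2,\qquad\sum(|I|+|J|)=O(N^{3/2}\Lambda). \tag{8}$$
Building all the boxes takes time $\tilde O(dN^{3/2})$.

*Step 2: dense rows and columns.* Let $t=\lceil N^{1/6}\rceil$. Scan every box with $\min(|I|,|J|)\leq t$, using at most $t(|I|+|J|)$ evaluations. In each other box, test $O(t^2\Lambda)$ independent uniform entries of each row. If one is positive, scan that row of the box and *mark* it. Treat the columns in the same way.

With high probability, in every unmarked row or column of a box, the fraction of positive entries is at most $1/(10t^2)$. A row with $v$ positive entries is scanned with probability $O(t^2\Lambda v/|J|)$, so its expected scanning cost is $O(t^2\Lambda v)$ evaluations, and likewise for columns. The scanning costs are independent and each is at most $N$. By (8) and a Chernoff bound, this step uses $\tilde O(t^2(N^{3/2}+V))=\tilde O(N^{11/6})$ evaluations with high probability.

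*Step 3: isolation.* In a box with $|I|,|J|>t$, arrange the rows in $t$ stacks of $\lceil|I|/t\rceil$ slots, some possibly empty. Arrange the columns similarly. A *trial* picks one uniform slot from each stack, independently, and discards empty slots and marked indices. It then runs the algorithm for $\mathrm{Pair}(\eta/256)$ on the selected vectors, for time $\tilde O(dt^{2-\delta})$.

Let $(i,j)$ be a large pair with both indices unmarked. It is selected with probability at least $t^2/(4|I||J|)$. Condition on this event. Each other row is then selected with probability at most $t/|I|$, each other column with probability at most $t/|J|$, and rows are independent of columns. The expected number of other selected positive pairs is thus at most
$$\frac1{10t}+\frac1{10t}+\frac1{10}\leq\frac3{10}.$$
If there are none, the promise of Definition 1 holds. So the trial finds $(i,j)$ with conditional probability at least $\frac7{10}\cdot\frac23$.

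Hence $O(\Lambda|I||J|/t^2)$ trials find all remaining large pairs of the box with high probability. By (8), the total time of the trials is $\tilde O(dN^2t^{-\delta})=\tilde O(dN^{2-\delta/6})$. Since $\delta\leq1$, this bound also covers Steps 1 and 2. ∎

**The Network.** Create a source $i$ with supply $w_i$ and a sink $j$ with demand $w_j$, for all $i,j$. Create a hub for each ordered pair $(p,q)$ of centres. For $p(i)=p$ and $p(j)=q$, add

- an arc $i\to(p,q)$ of cost $r_i^2-\langle z_i,Sz_q\rangle$;
- an arc $(p,q)\to j$ of cost $r_j^2-\langle z_p,S(z_j-z_q)\rangle$.

There are $O(N^{3/2})$ such arcs. The route from $i$ to $j$ through their hub costs
$$c_{ij}+R_{ij}+\langle z_i-z_p,S(z_j-z_q)\rangle\in\big[c_{ij},\ c_{ij}+\tfrac32R_{ij}\big], \tag{9}$$
because $r_ir_j\leq R_{ij}/2$. A *direct arc* $i\to j$ has cost $c_{ij}$. We insert two families of direct arcs.

First, consider the score $R_{ij}/4-m_{ij}/2$, for which $S'$ is the identity. A positive pair has $\|z_i-z_j\|<\max(r_i,r_j)$, so by (7) there are $O(N^{3/2}\Lambda)$ positive pairs. Every pair with $R_{ij}>4m_{ij}$ has score above $R_{ij}/8$, and is therefore large. We apply Lemma 1 and insert a direct arc for each listed pair.

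Second, insert direct arcs for $\lceil N^{3/2}\rceil$ independent uniform pairs.

**The Rounds.** Let $T=\lceil2/\theta\rceil$. In round $\tau=1,\dots,T$, solve the current flow problem by (F1). Let $\mathrm{val}_\tau$ be its value. The potentials at the sources and sinks give vectors $\alpha^\tau,\beta^\tau$ such that
$$\mathrm{val}_\tau=\sum_iw_i(\alpha_i^\tau+\beta_i^\tau),$$
and such that $\alpha_i^\tau+\beta_j^\tau$ is at most the cost of every route from $i$ to $j$. Consider the score $h_{ij}^\tau=\alpha_i^\tau+\beta_j^\tau-c_{ij}$. It is nonpositive on direct arcs, and by (9) it is at most $\frac32R_{ij}$ on all pairs. Apply Lemma 1 to $h^\tau$, and add a direct arc for each listed pair.

We must check that $h^\tau$ has few positive pairs. By (F1), the vector $(\alpha^\tau,\beta^\tau)$ lies in a set of cardinality $e^{O(N\Lambda)}$ that is fixed before the random pairs are drawn. If a member of this set has more than $V$ positive pairs, the random pairs miss all of them with probability at most $e^{-V/\sqrt N}$. Take $V$ to be a large enough multiple of $N^{3/2}\Lambda$. By a union bound, with high probability every member that is nonpositive on all the random pairs has at most $V$ positive pairs. This applies to all rounds at once.

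The network therefore always has $\tilde O(N^{3/2})$ arcs, and the total time is as claimed.

**The Output.** Let $\alpha,\beta$ be the averages of $\alpha^\tau,\beta^\tau$ over the rounds. If $R_{ij}>4m_{ij}$, the pair has a direct arc from the start, so $\alpha_i+\beta_j\leq c_{ij}$. Any other pair is large in at most one round, since it then receives a direct arc. Hence
$$\alpha_i+\beta_j-c_{ij}\leq\theta R_{ij}+\frac{3}{2T}R_{ij}\leq2\theta R_{ij}\leq8\theta\,m_{ij}=\eta\,m_{ij}.$$

Decompose the last flow into routes by matching incoming and outgoing mass greedily at each hub. This gives $\hat P\in\mathcal U(w)$, whose entries are multiples of $1/M$ and which has no more nonzero entries than the network has arcs. Every route from $i$ to $j$ costs at least $c_{ij}$. The values $\mathrm{val}_\tau$ are nonincreasing, because arcs are only added. Thus
$$\sum_{i,j}\hat P_{ij}c_{ij}\leq\mathrm{val}_T\leq\frac1T\sum_\tau\mathrm{val}_\tau=\sum_iw_i(\alpha_i+\beta_i).\qquad∎$$

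### Two Lemmas on Regular Potentials

For $(\xi,\zeta)\in\mathbb R^{2d}$, put $\omega(\xi,\zeta)=\frac\ell2\|\xi\|^2+\frac1{2L}\|\zeta\|^2$.

**Lemma 2.** *Let $f\in\mathcal F_{\ell,L}$, $z=(x,y)$ and $z'=(x',y')$. Then $z-z'=\Delta+e$, where*
$$\Phi_{\ell,L}(\Delta)\leq g_f(x,y'),\qquad\omega(\Delta)\leq2g_f(x,y'),\qquad\omega(e)\leq g_f(z)+g_f(z').$$

*Proof.* Let $\bar x=\nabla f^*(y')$, and take $\Delta=(x-\bar x,\ \nabla f(x)-y')$ and $e=(\bar x-x',\ y-\nabla f(x))$. The last two bounds follow from (1). For the first, strong convexity and smoothness give, for every $h$,
$$f(\bar x)+\langle y',x+h-\bar x\rangle+\tfrac\ell2\|x+h-\bar x\|^2\leq f(x+h)\leq f(x)+\langle\nabla f(x),h\rangle+\tfrac L2\|h\|^2 .$$
Use $g_f(x,y')=f(x)-f(\bar x)-\langle y',x-\bar x\rangle$, and maximize over $h$ as in (2). ∎

The next lemma is the envelope construction of Taylor et al. (2017) and Azagra et al. (2018), with slack allowed on the diagonal.

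**Lemma 3.** *Let $z_i=(x_i,y_i)$ for $i\leq N$, and suppose that $u,v\in\mathbb R^N$ satisfy*
$$u_i+v_j-\langle x_i,y_j\rangle\geq\Phi_{\ell,L}(z_i-z_j)\quad\text{for all }i,j.$$
*Let $\varphi$ be the convex envelope of $\min_iq_i$, where*
$$q_i(x)=u_i+\langle y_i,x-x_i\rangle+\tfrac L2\|x-x_i\|^2-\tfrac\ell2\|x\|^2 .$$
*Then $f=\varphi+\frac\ell2\|\cdot\|^2$ belongs to $\mathcal F_{\ell,L}$, and $f(x_i)\leq u_i$ and $f^*(y_i)\leq v_i$ for all $i$.*

*Proof.* Write $q_i(x)=\frac{L-\ell}2\|x-o_i\|^2+k_i$. The conjugate
$$\varphi^*(p)=\max_iq_i^*(p)=\frac{\|p\|^2}{2(L-\ell)}+\max_i\big(\langle p,o_i\rangle-k_i\big)$$
is $\frac1{L-\ell}$-strongly convex. So $\varphi$ is convex and $(L-\ell)$-smooth, and $f\in\mathcal F_{\ell,L}$. From $\varphi\leq q_i$ we get $f(x_i)\leq u_i$.

For each $j$, the function
$$x\mapsto\langle y_j,x\rangle-v_j+\tfrac\ell2\|x-x_j\|^2-\tfrac\ell2\|x\|^2$$
is affine. Substituting $x=x_i+h$ and using (2), the hypothesis says exactly that it lies below every $q_i$. It therefore lies below $\varphi$. Hence $f(x)\geq\langle y_j,x\rangle-v_j$ for all $x$, which means $f^*(y_j)\leq v_j$. ∎

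Conjugating the formula for $\varphi^*$ gives
$$\varphi(x)=\min_{\chi\geq0,\ \sum_i\chi_i=1}\ \tfrac{L-\ell}2\Big\|x-\sum_i\chi_io_i\Big\|^2+\sum_i\chi_ik_i, \tag{10}$$
and $\nabla\varphi(x)=(L-\ell)(x-\sum_i\chi_io_i)$ at any minimizer.

### Proof of Theorem 1

**Normalization.** Replace $(x,y)$ by $(px,qy)$ for positive integers $p,q$, and replace $f$ by $pq\,f(\cdot/p)$. This multiplies $\ell$ and $L$ by $q/p$, the gaps by $pq$, and the gradients by $q$. Statement (4) and the conclusions of Theorem 2 are unaffected. Choosing $p,q$ with $O(\Lambda)$ bits, we may assume that all coordinates are integers and that $1\leq\sqrt{\ell L}<2$. Then $1/\sqrt\kappa\leq\ell<2$ and $1\leq L\leq2\sqrt\kappa$, so
$$\frac{\|z\|^2}{4\sqrt\kappa}\leq\omega(z)\leq\|z\|^2\qquad\text{for all }z\in\mathbb R^{2d}. \tag{11}$$

**One Step.** Define the excess cost $E(\pi)=C(\pi)-\min C$. It equals $G_f(\pi)-G_f^\star$ for every $f\in\mathcal F_{\ell,L}$. Let $\pi=\sum_iw_i\delta_{z_i}$ be a plan with at most $2n$ atoms, whose masses are multiples of $1/M$. Apply Proposition 1 with
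$$c_{ij}=-\langle x_i,y_j\rangle,\qquad\eta=\frac{\varepsilon}{128\sqrt\kappa},$$
so that $\eta/256=2^{-15}\varepsilon/\sqrt\kappa$. Let $\pi^+$ be obtained from $\pi_{\hat P}$ by (F2).

Let $\pi^\star$ be an optimal plan, and define
$$P_{ij}=\pi^\star(\{(x_i,y_j)\})\,\frac{w_i}{\mu(\{x_i\})}\,\frac{w_j}{\nu(\{y_j\})}.$$
Then $P\in\mathcal U(w)$ and $\pi_P=\pi^\star$. By (6),
$$C(\pi^+)\leq\sum_{i,j}P_{ij}(\alpha_i+\beta_j)\leq C(\pi^\star)+\eta\sum_{i,j}P_{ij}m_{ij}.$$
For any $f\in\mathcal F_{\ell,L}$, Lemma 2 and the bound $\omega(\Delta+e)\leq2\omega(\Delta)+2\omega(e)$ give
$$\omega(z_i-z_j)\leq4g_f(x_i,y_j)+2g_f(z_i)+2g_f(z_j).$$
Summing against $P$ and using (11), we get $\sum P_{ij}m_{ij}\leq16\sqrt\kappa\,(G_f^\star+G_f(\pi))$. Therefore
$$E(\pi^+)\leq\frac\varepsilon8\big(E(\pi)+2G_f^\star\big)\leq\frac12E(\pi)+\frac\varepsilon4G_f^\star .$$
Whenever (6) holds, this inequality holds for all $f\in\mathcal F_{\ell,L}$ simultaneously.

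**Iteration.** Start from the north-west corner plan, whose excess cost is $e^{O(\Lambda)}$. After $O(\Lambda)$ steps we reach a plan $\hat\pi$ with
$$E(\hat\pi)\leq\frac1{2M}+\frac\varepsilon2G_f^\star .$$
The masses of $\hat\pi$, and those of some optimal plan, are multiples of $1/M$. The coordinates are integers, so $E(\hat\pi)$ is a multiple of $1/M$. Hence either $E(\hat\pi)=0$ or $\frac1{2M}\leq\frac12E(\hat\pi)$. In both cases $E(\hat\pi)\leq\varepsilon G_f^\star$, which is (4).

In the original coordinates, (4) and (1) give
$$Q(\hat\pi)-W_2^2(\mu,\nu)=2E(\hat\pi)\leq\frac\varepsilon\ell W_f^2,\qquad\int\|y-\nabla f(x)\|^2d\hat\pi\leq2L\,G_f(\hat\pi)\leq(1+\varepsilon)\kappa W_f^2 .$$
Taking the infimum over $f$ in the first bound proves (5). ∎

### Proof of Theorem 2

Normalize as above. Use Theorem 1 with accuracy $1$ to compute a plan $\pi=\sum_iw_i\delta_{z_i}$ such that
$$G_f(\pi)\leq2G_f^\star\leq W_f^2/\ell\qquad\text{for all }f\in\mathcal F_{\ell,L}. \tag{12}$$

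**Comparing the Interpolation Forms.** Put $\lambda=\sqrt{\ell L}$ and $s=\sqrt{\ell/L}$. For $z=(\xi,\zeta)$, let $z_\pm=(\lambda^{1/2}\xi\pm\lambda^{-1/2}\zeta)/\sqrt2$. Expanding (2) gives
$$\Phi_{\ell,L}(z)=\frac{s\|z_+\|^2}{2(1+s)}+\frac{s\|z_-\|^2}{2(1-s)},\qquad\omega(z)=\frac s2\big(\|z_+\|^2+\|z_-\|^2\big). \tag{13}$$
Let $\ell'=\ell/(1+\varepsilon)$, $L'=(1+\varepsilon)L$ and $\Phi'=\Phi_{\ell',L'}$. This change preserves $\lambda$ and divides $s$ by $1+\varepsilon$, so
$$\Phi'(z)=\frac{s\|z_+\|^2}{2(1+\varepsilon+s)}+\frac{s\|z_-\|^2}{2(1+\varepsilon-s)} .$$
Since $0<s<1$ and $\varepsilon\leq1$, we obtain
$$\Phi'\leq\frac{2}{2+\varepsilon}\Phi_{\ell,L}\leq\Big(1-\frac\varepsilon3\Big)\Phi_{\ell,L},\qquad\Phi'\leq\frac\omega\varepsilon .$$

Define $\Psi=\Phi'+\frac\varepsilon{12}\omega$, so that $\Psi\leq\frac{13}{12\varepsilon}\omega$. Fix $f\in\mathcal F_{\ell,L}$, and write $z_i-z_j=\Delta+e$ as in Lemma 2. Then $\Psi(\Delta)\leq(1-\frac\varepsilon6)\,g_f(x_i,y_j)$. As $\Psi$ is a nonnegative quadratic form,
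$$\Psi(z_i-z_j)\leq\frac{\Psi(\Delta)}{1-\varepsilon/6}+\frac{\Psi(e)}{\varepsilon/6}\leq g_f(x_i,y_j)+\frac7{\varepsilon^2}\big(g_f(z_i)+g_f(z_j)\big). \tag{14}$$

**One More Local Step.** Consider the cost $\bar c_{ij}=-\langle x_i,y_j\rangle-\Psi(z_i-z_j)$, which does not depend on $f$. Since $C-G_f$ is constant on $\Pi(\mu,\nu)$, inequality (14) gives, for every $P\in\mathcal U(w)$,
$$\sum_{i,j}P_{ij}\bar c_{ij}\geq C(\pi_P)-G_f(\pi_P)-\frac{14}{\varepsilon^2}G_f(\pi)\geq C(\pi)-\frac{15}{\varepsilon^2}G_f(\pi). \tag{15}$$
By (11), the bilinear part of $\bar c$ has norm at most $1+\frac{13}{6\varepsilon}\leq\frac4\varepsilon$. We may therefore apply Proposition 1 to $\frac\varepsilon4\bar c$, with $\eta=\varepsilon^2/(256\sqrt\kappa)$. Set $u=-\frac4\varepsilon\alpha$ and $v=-\frac4\varepsilon\beta$. By (11), $\frac{4\eta}\varepsilon m_{ij}\leq\frac\varepsilon{16}\omega(z_i-z_j)$. Thus (6) and (15) yield
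$$u_i+v_j-\langle x_i,y_j\rangle\geq\Phi'(z_i-z_j)\ \ \text{for all }i,j,\qquad\sum_iw_i\big(u_i+v_i-\langle x_i,y_i\rangle\big)\leq\frac{15}{\varepsilon^2}G_f(\pi).$$

**The Potential.** Lemma 3, with constants $\ell',L'$, gives $\hat f\in\mathcal F_{\ell',L'}$ with $G_{\hat f}(\pi)\leq15\,\varepsilon^{-2}G_f(\pi)$. It is described by the triples $(x_i,y_i,u_i)$ and is evaluated by (10). By (1), (12) and $L'\leq2L$,
$$\int\|y-\nabla\hat f(x)\|^2d\pi\leq\frac{60\kappa}{\varepsilon^2}W_f^2,\qquad\int\|y-\nabla f(x)\|^2d\pi\leq2\kappa W_f^2 .$$
The first integral bounds $W_2^2(\nabla\hat f_\sharp\mu,\nu)$, and taking the infimum over $f$ proves the first claim. The second claim follows from the triangle inequality in $L^2(\pi)$, because $\sqrt{60}+\sqrt2<10$. ∎

### Proof of Theorem 3

We use *codewords*: $O(n)$ rational unit vectors in dimension $O(\log n)$ whose pairwise inner products are at most $1/2$. By Hoeffding's inequality, normalized random sign vectors have this property with probability at least $0.99$, when the dimension is a large enough power of $4$ of order $\log n$. In both reductions a proposed pair can be checked directly, so the success probability can be raised by repetition.

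**(a)** The left inequality is Theorem 1 with $\varepsilon=1$. For the right one, choose a rational $\gamma\in[48/\sqrt\kappa,\,50/\sqrt\kappa]$, so that $\gamma\leq1$. An instance of $\mathrm{Pair}(50/\sqrt\kappa)$ is also an instance of $\mathrm{Pair}(\gamma)$. Let $(a^*,b^*)$ be its planted pair. Give each element $i$ of the disjoint union $\mathcal A\sqcup\mathcal B$ its own codeword $e_i$, and define
$$\begin{aligned}x_a&=(e_a,0,a,0,1,0),&\qquad y_a&=(e_a,0,0,a,0,1-\tfrac\gamma2),\\ x_b&=(0,e_b,0,b,0,1),& y_b&=(0,e_b,b,0,1-\tfrac\gamma2,0).\end{aligned}$$
For $i,j$ in the same list, $\langle x_i,y_j\rangle=\langle e_i,e_j\rangle$. Across the lists,
$$\langle x_a,y_b\rangle=\langle x_b,y_a\rangle=\langle a,b\rangle+1-\tfrac\gamma2 .$$
Let $\mu$ and $\nu$ be uniform on the $x_i$ and the $y_i$, and let $\sigma$ be the transposition of $a^*$ and $b^*$. Put $u_i=\frac12$, except for
$$u_{a^*}=u_{b^*}=\tfrac12\langle x_{a^*},y_{b^*}\rangle\geq\tfrac12+\tfrac\gamma4 .$$
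The slack $u_i+u_j-\langle x_i,y_j\rangle$ vanishes when $j=\sigma(i)$. It is at least $\frac12$ for distinct elements of the same list. It is at least $\frac\gamma2$ for $i=j\in\{a^*,b^*\}$, and for non-planted pairs across the lists. So it is at least $\frac\gamma2$ whenever $j\neq\sigma(i)$.

Take $L=48/\gamma$ and $\ell=1/L$, so that $L/\ell\leq\kappa$. The points $z_i=(x_i,y_{\sigma(i)})$ satisfy $\|z_i\|^2\leq6$. By (13), with $\lambda=1$ and $s=1/L\leq\frac12$,
$$\Phi_{\ell,L}(z_i-z_j)\leq\|z_i-z_j\|^2/L\leq24/L=\gamma/2 .$$
Lemma 3 therefore applies with $v_i=u_{\sigma(i)}$. It gives $f\in\mathcal F_{\ell,L}$ with $g_f(z_i)=0$, that is, $\nabla f(x_i)=y_{\sigma(i)}$ for all $i$. So the promise $\nu=\nabla f_\sharp\mu$ holds. By (1), the unique optimal plan is the one given by $\sigma$, and it reveals the planted pair. The instance has at most $2n$ points on each side, in dimension $O(d+\log n)$.

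**(b)** The reduction in (a) uses uniform weights and preserves logarithmic dimension. It therefore suffices to show that each $\delta\in(0,1]$ fails to be admissible for some $\gamma>0$, already in dimension $O(\log n)$.

We use the following result of Rubinstein (2018, Theorem 4.1, with the gap displayed in its proof rewritten for sign vectors). Under the Orthogonal Vectors conjecture, there is a rational $\varrho\in(0,1]$, depending on $\delta$, for which this problem has no $O(n^{2-\delta/3})$ algorithm: given lists of $n$ vectors in $\{\pm1\}^k$, with $k=O(\log n)$, distinguish $\max\langle a,b\rangle\geq\varrho k$ from $\max\langle a,b\rangle\leq0$. His reduction is deterministic, so it also applies to the randomized form of the conjecture.

To obtain a unique pair, we adapt the isolation method of Valiant and Vazirani (1986). Let $q=\lceil4/\delta\rceil$. For $0\leq j\leq q$, put $\tau_j=j\varrho/q$, and let $K_j$ be the number of pairs with $\langle a,b\rangle\geq\tau_jk$. In a yes-instance, $n^2\geq K_0\geq\dots\geq K_q\geq1$. Hence some $j<q$ satisfies
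$$K_j\leq n^{2/q}K_{j+1}\leq n^{\delta/2}K_{j+1}.$$
Guess this $j$ and a power of two $H\in[2K_j,4K_j)$, by trying all $O(\log n)$ possibilities.

Give each vector an independent uniform label $h(\cdot)\in\{1,\dots,H\}$. Say that a pair *survives* if its two labels agree. These events have probability $1/H$ and are pairwise independent. Consider the event that exactly one of the $K_j$ pairs survives, and that it is one of the $K_{j+1}$ pairs. Its probability is at least
$$\frac{K_{j+1}}H\Big(1-\frac{K_j}H\Big)\geq\frac18\,n^{-\delta/2}.$$

Assign a codeword to each label in use. With $r=\lceil\sqrt k\rceil$, set
$$a'=\tfrac14\big(a/r,\ 2e_{h(a)},\ 2+\tau_j\big),\qquad b'=\tfrac14\big(rb/k,\ e_{h(b)},\ -1\big).$$
These rational vectors lie in the unit ball, and
$$16\langle a',b'\rangle=\frac{\langle a,b\rangle}k-\tau_j+2\big(\langle e_{h(a)},e_{h(b)}\rangle-1\big).$$
The right side is nonpositive unless the pair survives and is one of the $K_j$ pairs. For a surviving pair among the $K_{j+1}$ pairs, it is at least $\varrho/q$. On the event above, we thus have an instance of $\mathrm{Pair}(\gamma)$ with $\gamma=\varrho/(16q)$, in dimension $O(\log n)$.

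Suppose that $\delta$ were admissible for this $\gamma$. Repeat the construction $O(n^{\delta/2})$ times for each guess, and accept if some returned pair has $\langle a,b\rangle>0$. A no-instance is never accepted, and a yes-instance is accepted with probability at least $2/3$. The total time is $\tilde O(n^{2-\delta/2})$, which contradicts Rubinstein's bound. ∎

### Proof of Proposition 2

Since $\nabla f$ is $L$-Lipschitz and $\nabla f_\sharp\mu_0=\nu_0$, the triangle inequality gives $W_f\leq\mathcal E$. The first claim then follows from (5). The map $\nabla\hat f-\nabla f$ is $3L$-Lipschitz. Coupling $\mu_0$ and $\mu$ optimally and applying Theorem 2, we obtain
$$\|\nabla\hat f-\nabla f\|_{L^2(\mu_0)}\leq\|\nabla\hat f-\nabla f\|_{L^2(\mu)}+3L\,W_2(\mu,\mu_0)\leq10\sqrt\kappa\,\mathcal E+3\mathcal E\leq13\sqrt\kappa\,\mathcal E.\qquad∎$$
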